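\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\par\noindent\textbf{Proof.} }{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bM}{\overline{M}}
\newcommand{\bPhi}{\overline{\Phi}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\capa}{Cap}

\begin{document}

\title{\bfseries\large Large deviations and condensation for high-level moving excursions of spatiotemporal Gaussian random fields with long range dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study both tails of the sojourn measure of a stationary Gaussian field above a moving level $u(T)\to\infty$, with $u^2(T)=O(\log T)$, in a window that grows in space and in time. The covariance is positive and monotone, obeys power-type regularity bounds, and has long range dependence (LRD) in each variable. Separable and nonseparable Gneiting models are included. The exact logarithmic asymptotics of the upper tail are obtained for every deviation that is large compared with the standard deviation and lies between a power of $T$ and half the volume of the window. They result from a competition between Gaussian fluctuations and a droplet of minimal capacity, and they locate the scale at which the normal approximation fails. If the deviation is also at least a fixed fraction of the mean, the conditioned excursion set is shown to contain such a droplet. The lower tail is different. When the mean number of clusters diverges, it is Gaussian for all moderate deviations that are small compared with the mean. If moreover the covariance has a scaling limit, its large deviations are governed by a Poisson--Boltzmann equation.
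\end{abstract}

\section{Introduction}

\subsection{Connections with Statistical Physics}

The volume of an excursion set is the simplest of the Minkowski functionals used to describe random patterns. For a Gaussian field $Z$ evolving in time, a convex body $K\subset\R^d$ and a level $u(T)$ that rises with the observation time, it is
\begin{equation}\label{M}
M=M(T)=\bigl|\{(x,t)\in T^{\gamma}K\times[0,T];\ Z(x,t)>u(T)\}\bigr| .
\end{equation}
A central limit theorem describes the typical values of $M$. A significance test, or an assessment of the risk of a very large hot region, concerns its atypical values. One then needs to know how far the Gaussian tail can be trusted, and how the field produces an excess beyond that point.

The two-dimensional lattice gas at phase coexistence suggests an answer. A small excess of particles is absorbed by fluctuations, while a larger one condenses into a droplet that minimizes surface tension \cite{BCK}. We show that high excursions of LRD fields behave in this way, with capacity in the role of surface tension.

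\subsection{State of the art}

Limit theorems for sojourns under LRD rest on the reduction principle of \cite{Taqqu,DM}. Leonenko and Ruiz-Medina \cite{LRM} extended it to (\ref{M}), and proved asymptotic normality when $u^2(T)=o(\log T)$. Moving levels under weak dependence are treated in \cite{Berman,Pham}, and fixed transformations of fields with Gneiting covariance in \cite{LMNP}. These results concern fluctuations on the scale of the standard deviation. The sojourn tails in \cite{Berman,DHLM} concern the scale of a single cluster.

Capacity is known to govern rare events of strongly correlated Gaussian fields. At fixed levels, see \cite{BD} for empirical measures of the lattice free field, \cite{Sz15,Sz19} for disconnection and the shape of holes, and \cite{MS} for connection probabilities of general LRD fields. The cost of lifting a fixed set above a high level is computed in \cite{AMS}. The closest results with moving levels concern the hard wall event $\{M=0\}$. Feldheim, Feldheim and Muirhead \cite{FFM}, extending \cite{BDZ}, find its logarithmic asymptotics for general LRD fields on large balls, and note that the level may move in the range where capacity dominates. Li and Shi \cite{LS} study, for the lattice free field, the phase transitions of this probability as the wall moves. The hard wall event is convex, and the events considered below are not. We are not aware of earlier large deviation asymptotics for (\ref{M}) around its mean under LRD.

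\subsection{Our contribution}

We assume $\gamma>0$, a covariance satisfying \textbf{Conditions 1--2} below, and a level with $u\to\infty$ and $u^2=O(\log T)$. Let $\sigma^2\sim\Var M$, and let $I(m)$ be the least capacity of a subset of the window with volume $m$. The main result, Theorem \ref{upper}, is
\[
-\log P(M-\E M\ge\Delta)\ \sim\ \inf_{0\le m\le\Delta}\Bigl\{\frac{(\Delta-m)^2}{2\sigma^2}+\frac{u^2}{2}\,I(m)\Bigr\}.
\]
It holds whenever $\Delta/\sigma\to\infty$ and $\Delta$ lies between a power of $T$ and half the volume of the window. If $\E M$ is at least a power of $T$, the Gaussian tail is therefore correct up to an explicit scale $\Delta_*=o(\E M)$, and far too small beyond it (Corollary \ref{zone}). When $\Delta$ is also at least a fixed fraction of $\E M$, Theorem \ref{drop} shows that the conditioned excursion set contains a set of volume nearly $\Delta$ and nearly minimal capacity.

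Theorem \ref{lower} treats the lower tail when the mean number of clusters diverges. This tail is Gaussian for all $\sigma\ll\Delta\ll\E M$. Under an additional scaling condition, we find the rate of $P(M\le y\,\E M)$ for $0<y<1$. We do not treat the event $\{M=0\}$, signed covariances, or $\gamma=0$.

The proofs use a substitute for the reduction principle that remains accurate for rare events (Theorem \ref{comp}). It bounds $M$ on both sides, in convex order, by sojourns of fields made of independent cells plus a uniformly small LRD field. Comparison with a tractable covariance is in the spirit of Kahane \cite{Kahane}, and splitting into local and global parts is used in \cite{Sz15,MS,FFM}. Here the comparison preserves the mean exactly. It also allows covariances that are rough along $x=0$ and $t=0$ at all distances, as spatiotemporal models often are.

Section \ref{pre} contains the conditions and basic estimates, and Section \ref{seccomp} the comparison. Sections \ref{secup}, \ref{secdrop} and \ref{seclow} treat the upper tail, condensation and the lower tail. Examples are given in Section \ref{secex}.

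\section{Preliminaries}\label{pre}

Let $d\ge1$, $\gamma>0$, and let $K\subset\R^d$ be a convex body with $0$ in its interior. Points are written $s=(x,t)$, with $|s|=\max(\|x\|,|t|)$. Put
\[
W=T^\gamma K\times[0,T],\qquad V=|W|,\qquad \ell=\log T .
\]
We also use the larger window $W^*=\{\|x\|\le(1+\operatorname{diam}K)T^\gamma,\ |t|\le2T\}$.

\medskip
\noindent\textbf{Condition 1.} The field $Z$ is centred, stationary and Gaussian, with continuous paths and covariance $r(x,t)=C(\|x\|,|t|)$. For some $c_1,c_2>0$ and $\alpha_1,\alpha_2\in(0,2]$,
\[
1-C(z,\tau)\sim c_1z^{\alpha_1}+c_2\tau^{\alpha_2},\qquad (z,\tau)\to0 .
\]

\noindent\textbf{Condition 2.} The function $C$ is positive, and continuously differentiable on $(0,\infty)^2$. There are $0<\beta_0\le\beta<1$ and $c_0\ge1$ such that
\begin{itemize}
\item[(i)] $0\le-z\,\partial_z\log C\le\min(\beta d,c_0z^{\alpha_1})$ and $0\le-\tau\,\partial_\tau\log C\le\min(\beta,c_0\tau^{\alpha_2})$;
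\item[(ii)] $C(\lambda z,\lambda\tau)\le c_0\lambda^{-(d+1)\beta_0}C(z,\tau)$ for $\lambda\ge1$ and $\max(z,\tau)\ge1$.
\end{itemize}

\noindent\textbf{Condition 3.} The level $u=u(T)$ tends to infinity, and $u^2=O(\ell)$.
\medskip

These conditions are assumed throughout. The requirement $\beta<1$ expresses LRD in space and in time. Limits are taken as $T\to\infty$, and inequalities are meant for large $T$. The letter $c$ denotes positive constants, and $\lesssim$, $\asymp$ hide constants independent of $T$.

Let $\rho=C(T^\gamma,T)$, and let $\En(\mu)=\iint r(s-s')\,\mu(ds)\mu(ds')$ be the energy of a measure or of a density. Integration of Condition 2(i) gives
\begin{equation}\label{scale}
C(\lambda z,\lambda'\tau)\le(\lambda\wedge1)^{-\beta d}(\lambda'\wedge1)^{-\beta}\,C(z,\tau),\qquad\lambda,\lambda'>0 .
\end{equation}
Together with Conditions 1 and 2(ii), this yields
\begin{gather}
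1-r(s)\asymp\min(1,\|x\|^{\alpha_1}+|t|^{\alpha_2}),\qquad(1+|s|)^{-d-1}\lesssim r(s)\lesssim(1+|s|)^{-\beta_0},\label{rb}\\
\rho\gtrsim V^{-\beta},\qquad\sup_s\,(r*\one_W)(s)\lesssim V\rho,\qquad\En(\one_W)\asymp V^2\rho .\label{macro}
\end{gather}
Let $\phi$ and $\bPhi$ be the standard normal density and tail, and $p=\bPhi(u)$. For a Borel set $A$, let $M(A)=|\{s\in A;\ Z(s)>u\}|$ and $\bM(A)=M(A)-p|A|$. Thus $M=M(W)$, and we write $\bM=\bM(W)$.

\subsection{Known results}

\noindent\textbf{(K1)} (See \cite{Ledoux}.) Let $Y$ be a centred continuous Gaussian field on a compact set, with stationary covariance $\Gamma$, Cameron--Martin norm $\|\cdot\|_H$ and unit ball $\mathbb B$. Then $\|\Gamma*\mu\|_H^2=\iint\Gamma\,d\mu\,d\mu$ and $\int h\,d\mu\le\|h\|_H\|\Gamma*\mu\|_H$. If $P(Y\in\mathcal T)\ge1/2$, then
\[
P(Y\notin\mathcal T+a\mathbb B)\le e^{-a^2/2},\qquad a\ge0 .
\]
If also $\mathcal T=-\mathcal T$, then $P(Y\in\mathcal T+h)\ge\frac12e^{-\|h\|_H^2/2}$. If a continuous functional satisfies $\Xi(\omega+h)-\Xi(\omega)\le a\|h\|_H$ for all $\omega,h$, then $\E e^{\lambda(\Xi(Y)-\E\Xi(Y))}\le e^{\lambda^2a^2/2}$ for all real $\lambda$.

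\smallskip
\noindent\textbf{(K2)} If two Gaussian vectors have the same marginals and entrywise ordered covariances, then the expectations of bounded supermodular functions are ordered in the same way \cite{Muller}. For convex $\Psi$, the function $\Psi(c\sum_i\one_{z_i>u})$ is supermodular. Sampling points uniformly in $A$ and passing to the limit, we see that $\E\Psi(M(A))$ increases with the covariance, among centred measurable Gaussian fields of unit variance.

\smallskip
\noindent\textbf{(K3)} Gaussian vectors with nonnegative covariances are associated \cite{Pitt}. By the same approximation, events $\{M(A)\ge m\}$ and $\{M(A')\ge m'\}$ are nonnegatively correlated.

\smallskip
\noindent\textbf{(K4)} Let $U$ be a sum of independent centred variables bounded by $b$, with $\Var U=\varsigma^2$. Bernstein's inequality gives $P(U>a\varsigma+ba^2)\le e^{-a^2/2}$ for $a\ge0$. Kolmogorov's converse \cite[Lemma 8.1]{LT} gives $P(U>a\varsigma)\ge e^{-(1+\eps)a^2/2}$ when $a$ and $\varsigma/(ab)$ exceed a constant depending only on $\eps$.

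\smallskip
\noindent\textbf{(K5)} (One-sided G\"artner--Ellis theorem; see \cite[Section 2.3]{DZ}.) Suppose that $n_T\to\infty$ and $-n_T^{-1}\log\E e^{-\zeta n_TU_T}\to\Lambda(\zeta)$ for all $\zeta\ge0$, with $\Lambda$ differentiable on $(0,\infty)$. If $\Lambda'(\infty)<y<\Lambda'(0+)$, then $-n_T^{-1}\log P(U_T\le y)\to\sup_{\zeta\ge0}\{\Lambda(\zeta)-\zeta y\}$.

\subsection{The isocapacitary profile}

The capacity of a bounded Borel set is
\[
\capa A=1/\inf\{\En(\mu);\ \mu\text{ a probability measure on }A\},\qquad\capa\emptyset=0 .
\]
Since $r$ is continuous, $A$ and its closure have the same capacity, and the closure carries a minimizer $\mu_A$. The first-order condition for $\mu_A$ shows that $h_A=(\capa A)\,r*\mu_A$ is at least $1$ on $A$. Also $\|h_A\|_H^2=\capa A$. For $0<m\le V$ define
\begin{align*}
I(m)&=\inf\{\capa A;\ A\subset W,\ |A|\ge m\},\\
J(m)&=\max\{C(z,\tau);\ |K|z^d\tau=m,\ z\le T^\gamma,\ \tau\le T\},
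\end{align*}
and put $I(0)=0$. Both functions depend on $T$. Note that $J(V)=\rho$, and $I(m)\ge1$ for $m>0$.

\begin{lemma}\label{cap}
\textup{(a)} If $m\le m'\le V$, then $J(m')\le J(m)\le(m'/m)^\beta J(m')$. If also $m\ge|K|$, then $J(m')\le c_0(m/m')^{\beta_0}J(m)$. In particular, for $|K|\le m\le V$,
\begin{equation}\label{Jb}
m^{-\beta}\lesssim J(m)\lesssim m^{-\beta_0},\qquad\rho\lesssim(m/V)^{\beta_0}J(m).
\end{equation}
\textup{(b)} Let $|K|\le m\le V$. Let $f,g$ be supported in $W^*$, with integrals at most $m$, and let $0\le f\le q\le1$ and $0\le g\le1$. Then $\int f\,(r*g)\lesssim q^{\beta_0/2}m^2J(m)$.

\noindent\textup{(c)} $I(m)\asymp1/J(m)$ for $|K|\le m\le V$.

\noindent\textup{(d)} For each $\eta>0$ there is $\delta>0$ such that $I((1+\delta)m)\le(1+\eta)I(m)$ whenever $|K|/\delta\le m\le3V/4$.
\end{lemma}

\begin{proof}
(a) Enlarge an optimal pair for $m$, coordinatewise, to an admissible pair for $m'$, and use (\ref{scale}). For the other two inequalities, divide an optimal pair for $m'$ by $(m'/m)^{1/(d+1)}$, and use monotonicity or Condition 2(ii).

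(b) For $s\in W^*-W^*$ put $z=\|x\|\wedge T^\gamma$ and $\tau=|t|\wedge T$. Then $z^d\tau\gtrsim\|x\|^d|t|$, and by (a),
\[
r(s)\le J(|K|z^d\tau)\lesssim J(m)\sum_{b\in\{\beta_0,\beta\}}m^b\,\|x\|^{-bd}|t|^{-b}.
\]
Apply the Hardy--Littlewood--Sobolev inequality \cite[Theorem 4.3]{LL} first in $x$ and then in $t$. The integral of $f(s)g(s')$ against the kernel $\|x-x'\|^{-bd}|t-t'|^{-b}$ is at most a constant times
$\|f\|_{2/(2-b)}\|g\|_{2/(2-b)}\le q^{b/2}m^{2-b}$.

(c) The lower bound follows from (b), using the uniform measure on a set of volume $m$. For the upper bound, take an optimal pair $(z,\tau)$. On $zK\times[0,\tau]$ all covariances, and hence all energies, are $\gtrsim J(m)$.

(d) Capacity is subadditive, because $r\ge0$ gives $\En(\mu)\ge\En(\mu|_A)+\En(\mu|_{A^c})$. Let $A\subset W$ have volume $m$, and let $(z,\tau)$ be optimal for $J(m')$. Tile $\R^{d+1}$ by translates of $[0,z)^d\times[0,\tau)$. At most $c_3V/m'$ tiles meet $W$, where $c_3\ge1$ depends only on $K$. Choose $m'=4c_3\delta m$. Then some tile meets $W\setminus A$ in volume at least $\delta m$. Its capacity is $\lesssim1/J(m')\lesssim\delta^{\beta_0}I(m)$. Add its intersection with $W$ to $A$.
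\end{proof}

\subsection{Local sojourns and the variance}

Let $B_1$ and $B_2$ be fractional Brownian fields on $\R^d$ and $\R$, with variances $\|x\|^{\alpha_1}$ and $|t|^{\alpha_2}$. Let $\mathbf e$ be a standard exponential variable, all three being independent. Berman's cluster variable is
\[
S=\bigl|\{(x,t);\ \mathbf e+\sqrt2B_1(x)+\sqrt2B_2(t)>\|x\|^{\alpha_1}+|t|^{\alpha_2}\}\bigr| .
\]
It is positive and integrable. Define
\begin{gather*}
v=(c_1u^2)^{-d/\alpha_1}(c_2u^2)^{-1/\alpha_2},\qquad\psi(\zeta)=\E\bigl[(1-e^{-\zeta S})/S\bigr],\\
\sigma_0^2=Vp\,v\,\E S,\qquad\sigma_1^2=\phi^2(u)\,\En(\one_W),\qquad\sigma^2=\sigma_0^2+\sigma_1^2 .
\end{gather*}
Here $v$ is the volume scale of one cluster, and $\sigma_1$ is the normalization in \cite{LRM}. The next lemma follows the method of \cite{Berman}.

\begin{lemma}\label{local}
Let $X$ be a centred stationary continuous Gaussian field, not depending on $T$. Suppose that its covariance satisfies $1-\tilde r\asymp1-r$, and $(1-\tilde r)/(1-r)\to\vartheta$ at the origin. Put $\theta=\vartheta^{-d/\alpha_1-1/\alpha_2}$. Let $w=u+O(1/u)$, $\M(B)=|\{s\in B;\ X(s)>w\}|$, and $\lambda=\lambda(T)>0$.

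\noindent\textup{(a)} Uniformly in $s$ and in Borel sets $B$,
\[
\E[\M(B)\mid X(s)>w]\le(\theta\,\E S+o(1))v+|B|e^{-cu^2}.
\]
\textup{(b)} If $B$ is a unit cube and $\lambda v\to0$, then
\[
\E\M(B)^2\ge2\lambda^{-2}\,\E\bigl[e^{-\lambda\M(B)}-1+\lambda\M(B)\bigr]\ge(\theta\,\E S-o(1))\,\bPhi(w)v .
\]
\textup{(c)} Let $B$ be a cube of side at least $1$, and $\lambda v\to\zeta\in[0,\infty)$. If $\log|B|=o(u^2)$ or $\lambda|B|\to0$, then
\[
\E\bigl[1-e^{-\lambda\M(B)}\bigr]\sim\lambda|B|\,\bPhi(w)\,\frac{\psi(\theta\zeta)}{\theta\zeta},
\]
where the last ratio is $1$ for $\zeta=0$.
\end{lemma}

\begin{proof}
Condition on $X(s)>w$, and rescale space and time around $s$ by $(\vartheta c_1u^2)^{-1/\alpha_1}$ and $(\vartheta c_2u^2)^{-1/\alpha_2}$. The Jacobian is $\theta v$. By regression on $X(s)$, the finite-dimensional laws of $u(X-w)$ converge to those of $\mathbf e+\sqrt2B_1(x)+\sqrt2B_2(t)-\|x\|^{\alpha_1}-|t|^{\alpha_2}$. Hence all moments of the sojourn in a bounded rescaled set converge. Moreover, with $\varrho=\tilde r(s-s')$,
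\[
P(X(s')>w\mid X(s)>w)=\frac{2P(X(s')>X(s)>w)}{\bPhi(w)}\le2\bPhi\Bigl(w\sqrt{\tfrac{1-\varrho}{1+\varrho}}\Bigr)\le e^{-w^2(1-\varrho)/4}.
\]
By (\ref{rb}), this is at most $e^{-cu^2}$ for $|s-s'|\ge1$. For $|s-s'|\le1$ it is bounded by a fixed integrable function of the rescaled variables. This proves (a).

It also shows that, if $\log|B|=o(u^2)$, the conditional law of $\M(B)/v$ converges to that of $\theta S$, uniformly over $s\in B$ at a fixed positive distance from the boundary. For $\Psi(0)=0$, Fubini's theorem gives
\[
\E\Psi(\M(B))=\bPhi(w)\int_B\E\Bigl[\frac{\Psi(\M(B))}{\M(B)}\Bigm|X(s)>w\Bigr]ds .
\]
Now (b) follows from Fatou's lemma, and (c) from bounded convergence. If $\lambda|B|\to0$, then (c) is immediate from $\M(B)\le|B|$.
\end{proof}

For every fixed power $L$ of $\ell$ we have
\begin{equation}\label{neg}
Vp\,L\,e^{-cu^2}=o(\sigma^2).
\end{equation}
Indeed, the left side is $o(\sigma_0^2)$ if $u^2\ge\sqrt\ell$. Otherwise it is $o(\sigma_1^2)$, since then $\sigma_1^2\ge V^{2-\beta-o(1)}$.

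For standard normal variables with correlation $\varrho$, the covariance of the indicators of exceeding $u$ is
\begin{equation}\label{biv}
\phi^2(u)\int_0^\varrho e^{u^2y/(1+y)}(1-y^2)^{-1/2}dy .
\end{equation}
Choose a power $L$ of $\ell$ such that $r(s)\le\ell^{-2}$ for $|s|\ge L$. By (\ref{biv}) and (\ref{macro}), pairs at distance at least $L$ contribute $(1+o(1))\sigma_1^2$ to $\Var M$. The other pairs contribute at most $\sigma_0^2+o(\sigma^2)$, by Lemma \ref{local}(a) and (\ref{neg}). They contribute at least $(1-o(1))\sigma_0^2$, by Lemma \ref{local}(b), positivity of (\ref{biv}), and $p=o(v)$. Thus
\begin{equation}\label{var}
\Var M\sim\sigma^2,\qquad\Var M(A)\le\Var M\quad(A\subset W).
\end{equation}

\section{Comparison theorem for spatiotemporal random fields with LRD}\label{seccomp}

Fix $\eps\in(0,1/10)$. From now on, $\eps'$ denotes a positive constant that may change from line to line and tends to $0$ with $\eps$. Terms $o(\cdot)$ refer to $T\to\infty$ with $\eps$ fixed.

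\begin{lemma}\label{smooth}
There are a fixed power $L$ of $\ell$ and, for large $T$, a continuous positive definite function $\Gamma$ such that
\begin{gather*}
|\Gamma|\le(1+\eps)r,\qquad\Gamma(s)\ge(1-\eps)r(s)\quad\text{for }|s|\ge L,\\
\Gamma(0)\le\ell^{-10},\qquad\Gamma(0)-\Gamma\le\ell^{-10}(1-r).
\end{gather*}
\end{lemma}

\begin{proof}
On $\R^d$ and on $\R$, take smooth even probability densities with support in the unit ball and nonnegative Fourier transform. For $l\ge1$, let $\mathsf A_l$ and $\mathsf B_l$ be convolution in $x$ and in $t$ with their dilations by $l$. Set
\[
\Gamma_l=r-(1-\mathsf A_l)(1-\mathsf B_l)r=(\mathsf A_l+\mathsf B_l-\mathsf A_l\mathsf B_l)r .
\]
The Fourier multiplier is nonnegative, so $\Gamma_l$ is positive definite. By (\ref{scale}) and $\beta<1$,
\begin{equation}\label{AB}
\mathsf A_lr(s)\lesssim C(\|x\|\vee l,|t|),\qquad\mathsf B_lr(s)\lesssim C(\|x\|,|t|\vee l).
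\end{equation}
Hence $|\Gamma_l|\lesssim r$ and $|\Gamma_l|\lesssim l^{-\beta_0}$. For $\|x\|\ge2l$, Condition 2(i) gives $|(1-\mathsf A_l)r|\lesssim(l/\|x\|)r$. By (\ref{AB}), this bound survives the application of $1-\mathsf B_l$. Exchanging space and time, we obtain
\begin{equation}\label{far}
|\Gamma_l(s)-r(s)|\lesssim(l/|s|)\,r(s).
\end{equation}

Next we show that $\Gamma_l(0)-\Gamma_l(s)\lesssim l^{-\beta_0}(1-r(s))$. By (\ref{rb}), only $|s|\le1$ needs proof. The multiplier of $\Gamma_l$ is at most that of $\mathsf A_l+\mathsf B_l$, so it suffices to treat $\mathsf A_lr$ and $\mathsf B_lr$. The function $\mathsf A_lr(\cdot,0)$ is even. Differentiating the density shows, as in (\ref{AB}), that its second derivatives are $O(l^{-\beta_0})$. So $\mathsf A_lr(0,0)-\mathsf A_lr(x,0)\lesssim l^{-\beta_0}\|x\|^2$. Condition 2(i) gives $r(x,0)-r(x,t)\lesssim|t|^{\alpha_2}r(x,0)$, and therefore $\mathsf A_lr(x,0)-\mathsf A_lr(x,t)\lesssim l^{-\beta_0}|t|^{\alpha_2}$. The function $\mathsf B_lr$ is treated in the same way.

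Finally, we average over scales to remove the constant in $|\Gamma_l|\lesssim r$. Put $l_0=\ell$ and $l_j=l_{j-1}^{(2d+11)/\beta_0}$. If $|s|\le l_{j-1}^2$, then $|\Gamma_{l_j}(s)|\lesssim r(s)/\ell$ by (\ref{rb}). If $|s|\ge l_j^2$, then $|\Gamma_{l_j}(s)-r(s)|\lesssim r(s)/\ell$ by (\ref{far}). For each $s$, at most one index $j\ge1$ falls under neither case. Take $\Gamma=n^{-1}\sum_{j=1}^n\Gamma_{l_j}$ and $L=l_n^2$, with $n$ large depending on $\eps$.
\end{proof}

Define the covariances
\[
\Gamma^\pm=\frac{\Gamma}{1\mp\eps},\qquad r^+=(1-\eps)r+\eps,\qquad r^-=(1-\eps)r+\eps r^2,
\]
and let $\nu_\pm=\Gamma^\pm(0)$. We have
\begin{equation}\label{Gpm}
|\Gamma^+|\le(1+3\eps)r,\qquad|\Gamma^-|\le r,\qquad|\Gamma^--r|\le2\eps r+2\cdot\one_{|s|<L}.
\end{equation}
For the sign $-$, the \emph{cells} are the half-open unit cubes of the integer lattice. For the sign $+$, they are the cubes $\xi+(L^2+L)j+[0,L^2]^{d+1}$, $j\in\mathbb Z^{d+1}$, where $\xi$ is a shift. Let $W_\xi$ be the part of $W$ that these cubes cover. On each cell $B$ set
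\[
Z^\pm=\sqrt{1-\nu_\pm}\,X_B^\pm+Y^\pm .
\]
Here $Y^\pm$ has covariance $\Gamma^\pm$, each $X_B^\pm$ has covariance $r^\pm$, and all these centred Gaussian fields are continuous and independent. Let $M^\pm(A)$ and $\bM^\pm(A)$ be the corresponding sojourns. Lemma \ref{local} applies to $X_B^\pm$, with $\vartheta=1\mp\eps$.

\begin{theorem}\label{comp}
Under \textbf{Conditions 1--3}, for large $T$ and every convex $\Psi$,
\begin{align*}
\E\Psi(M^-(A))&\le\E\Psi(M(A)),&&A\subset W,\\
\E\Psi(M(A))&\le\E\Psi(M^+(A)),&&A\subset W_\xi,\\
\E\Psi(\bM)&\le\sup_\xi\E\Psi\bigl(\bM^+(W_\xi)/\pi_T\bigr),&&\pi_T=\bigl(L/(L+1)\bigr)^{d+1}.
\end{align*}
\end{theorem}

\begin{proof}
Both fields $Z^\pm$ have unit variance. For points in different cells, $\Gamma^-\le r$ and $\Gamma^+\ge r$ by Lemma \ref{smooth}. Within a cell,
\begin{align*}
(1-\nu_-)r^-+\Gamma^--r&\le(1-r)\bigl(\nu_--(1-\nu_-)\eps r\bigr)\le0,\\
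(1-\nu_+)r^++\Gamma^+-r&\ge(1-\nu_+)\eps(1-r)-(\nu_+-\Gamma^+)\ge0 .
\end{align*}
The first line uses that $r$ is bounded below within a unit cube. The second uses the last bound of Lemma \ref{smooth}. So (K2) gives the first two claims. The average of $\bM(W_\xi)$ over $\xi\in[0,L^2+L]^{d+1}$ is $\pi_T\bM$, and the third claim follows by Jensen's inequality.
\end{proof}

We now collect the properties of $Z^\pm$ that will be used, dropping the sign from $Y$ and $\nu$. The Sudakov--Fernique inequality, Lemma \ref{smooth} and $\E\sup_{W^*}Z\lesssim\sqrt\ell$ give
\begin{equation}\label{supY}
\E\sup_{W^*}|Y|\le\ell^{-4}.
\end{equation}
Given $Y$, the sojourns in different cells are independent, and
\[
\E[M^\pm(A)\mid Y]=F_A(Y):=\int_Af(Y(s))\,ds,\qquad f(y)=\bPhi\Bigl(\frac{u-y}{\sqrt{1-\nu}}\Bigr).
\]
For $y=O(1/u)$ we have $f(y)\sim pe^{uy}$ and $f'(y)\sim\phi(u)e^{uy}$. If $Y\le2\eps/u$ on a set $G\subset W_\xi$, which may depend on $Y$, then Lemma \ref{local}(a) and (\ref{neg}) give
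\begin{equation}\label{second}
\sum_B\E[M^+(G\cap B)^2\mid Y]\le(1+\eps')\sigma_0^2+o(\sigma^2).
\end{equation}
The covariance of $f(Y(s))$ and $f(Y(s'))$ is (\ref{biv}) with $\varrho=\Gamma^\pm(s-s')$. Hence $\Var F_A(Y)\le2\sigma_1^2$. By Chebyshev's inequality and (\ref{supY}), the symmetric set of paths
\[
\mathcal T_A=\Bigl\{\omega;\ \sup_{W^*}|\omega|\le\ell^{-2},\ \bigl|F_A(\omega)-p|A|\bigr|\le4\sigma_1,\ \bigl|F_A(-\omega)-p|A|\bigr|\le4\sigma_1\Bigr\}
\]
contains $Y$ with probability at least $1/2$.

\begin{lemma}\label{tilt}
Let $Y=Y^-$, let $A\subset W$ satisfy $|W\setminus A|=o(V)$, and let $\lambda=\lambda(T)\in\R$ satisfy $\lambda u\phi(u)V\rho\to0$. There is an event, determined by $Y$ and of probability at least $\frac12e^{-\lambda^2\sigma_1^2/2}$, on which $\sup_{W^*}|Y|=o(1/u)$ and
\[
\bigl|F_A(Y)-p|A|-\lambda\sigma_1^2\bigr|\le\eps'|\lambda|\sigma_1^2+4\sigma_1 .
\]
\end{lemma}

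\begin{proof}
Let $h=\lambda\phi(u)\,\Gamma^-*\one_A$. By (\ref{Gpm}) and (\ref{macro}), $\|h\|_H^2\le\lambda^2\sigma_1^2$ and $\sup|h|=o(1/u)$. For the same reasons,
\[
\phi(u)\int_A|h|\le|\lambda|\sigma_1^2,\qquad\Bigl|\phi(u)\int_Ah-\lambda\sigma_1^2\Bigr|\le(2\eps+o(1))|\lambda|\sigma_1^2 .
\]
Take the event $\{Y\in\mathcal T_A+h\}$, and use (K1) and the asymptotics of $f'$.
\end{proof}

\section{Upper tail of the first Minkowski functional with moving level}\label{secup}

For $0<\Delta\le V$, let
\[
R(\Delta)=\inf_{0\le m\le\Delta}\Bigl\{\frac{(\Delta-m)^2}{2\sigma^2}+\frac{u^2}{2}I(m)\Bigr\}.
\]

\begin{theorem}\label{upper}
Assume \textbf{Conditions 1--3}. If $\Delta/\sigma\to\infty$ and $T^\delta\le\Delta\le V/2$ for some $\delta>0$, then
\[
-\log P(M-\E M\ge\Delta)\sim R(\Delta).
\]
\end{theorem}

\begin{proof}
Call $\Delta=\Delta(T)$ \emph{admissible} if $\Delta/\sigma\to\infty$ and $T^\delta\le\Delta\le V$ for some $\delta>0$.

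\smallskip
\emph{Step 1: properties of $R$.} The function $R$ is nondecreasing. Distinguishing $m\le\Delta/2$ from $m>\Delta/2$, Lemma \ref{cap} gives
\begin{equation}\label{Rord}
R(\Delta)\asymp\min\{\Delta^2/\sigma^2,\ u^2/J(\Delta)\}\to\infty .
\end{equation}
Lemma \ref{cap} also gives $I(m)/m\gtrsim1/(\Delta J(\Delta))$ for $0<m\le\Delta$. Hence, for a small constant $c$,
\begin{equation}\label{Rgauss}
R(\Delta)=\Delta^2/(2\sigma^2)\qquad\text{if }\Delta^2J(\Delta)\le c\,u^2\sigma^2 .
\end{equation}
Next, $R((1+\eta)\Delta)/R(\Delta)$ is arbitrarily close to $1$ for small fixed $\eta$, large $T$ and $\Delta\le V/2$. To see this, take a nearly optimal $m$. Keep it if $m\le\Delta/2$. Otherwise replace it by $m+\eta\Delta$ and use Lemma \ref{cap}(d). It therefore suffices to prove, for admissible $\Delta$ and small fixed $\eta$, that
\begin{align}
P(\bM\ge(1+2\eta)\Delta)&\le e^{-(1-2\eta)R(\Delta)},\label{goalU}\\
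P(\bM\ge(1-4\eta)\Delta)&\ge e^{-(1+9\eta)R(\Delta)}.\label{goalL}
\end{align}

\emph{Step 2: a deterministic estimate.} Let $h$ be continuous on $W$. Suppose that $\int h\,d\mu\le a\,\En(\mu)^{1/2}$ for all positive measures $\mu$ on $W$, where $a^2\le u^2I(\Delta)$. Let $D=\{h>(1-\eps)u\}$ and $m=|D|$. We claim that, uniformly in $h$,
\begin{equation}\label{det1}
|\{h>\eps/u\}|=O(u^{4/\beta_0}\Delta),
\end{equation}
and that there is $a_1\ge0$ with
\begin{equation}\label{det2}
\phi(u)\int_Wh_+\le\sigma_1a_1+o(\Delta),\qquad a_1^2+(1-\eps)^2u^2I(m)\le(1+o(1))a^2 .
\end{equation}

If the set in (\ref{det1}) has volume $m'>\Delta$, test with its uniform measure. Lemma \ref{cap} gives $\eps^2/u^2\lesssim a^2J(m')\lesssim u^2(\Delta/m')^{\beta_0}$, which proves (\ref{det1}).

For (\ref{det2}), consider the measures
\[
\mu_1=\En(\one_W)^{-1/2}\,\one_{\{h>0\}}\,ds,\qquad\mu_2=(\capa D)^{1/2}\mu_D,
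\]
with $\mu_2=0$ if $D$ is empty. Both have energy at most $1$. Put $a_1=\int h\,d\mu_1$ and $a_2=(1-\eps)u(\capa D)^{1/2}\le\int h\,d\mu_2$. Then $a_1,a_2\le a$ and $\phi(u)\int h_+=\sigma_1a_1$. By (\ref{macro}), the mutual energy of $\mu_1$ and $\mu_2$ is $\lesssim(\rho\capa D)^{1/2}\lesssim a\sqrt\rho/u$.

If $a^2\rho\le u$, this mutual energy is $o(1)$. Testing with $a_1\mu_1+a_2\mu_2$ then gives $a_1^2+a_2^2\le(1+o(1))a^2$, which implies (\ref{det2}). If $a^2\rho>u$, then (\ref{Jb}) gives $V\lesssim u^{1/\beta_0}\Delta$. In this case $\sigma_1a_1\le\sigma_1a\lesssim u\phi(u)V=o(\Delta)$, and (\ref{det2}) holds with $a_1$ replaced by $0$.

\smallskip
\emph{Step 3: the tail of $M^+$.} Write $M^+=M^+(W_\xi)$. We show that, uniformly in $\xi$,
\begin{equation}\label{tailplus}
P(\bM^+>(1+\eps')\Delta)\le e^{-(1-\eps')R(\Delta)}.
\end{equation}
Let $n=\lceil1/\eps\rceil$ and $Q=(1-\eps)^3R(\Delta)/(1+3\eps)$. For $0\le j\le n$ put
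\[
\mathcal T_j=\mathcal T_{W_\xi}+\sqrt{2jQ/n}\;\mathbb B .
\]
By (K1), $P(Y\notin\mathcal T_j)\le e^{-jQ/n}$.

Fix a path $Y=\omega+h\in\mathcal T_j$, with $\omega\in\mathcal T_{W_\xi}$ and $\|h\|_H^2\le2jQ/n$. By (\ref{Gpm}), Step 2 applies with $a^2=2(1+3\eps)jQ/n$. Put $a_0^2=2(n-j)Q/n$. Then (\ref{det2}) gives $a_0^2+a_1^2+u^2I(m)<2R(\Delta)$. By the definition of $R$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{budget}
\sigma_0a_0+\sigma_1a_1+m\le\sigma\sqrt{a_0^2+a_1^2}+m<\Delta .
\end{equation}
Split $W_\xi$ into $G=\{h\le\eps/u\}$ and its complement $G'$. Outside $D$ we have $f(Y)\le\bPhi(\eps u/2)$. So (\ref{det1}) gives $F_{G'}(Y)\le m+o(\Delta)$. On $G$ we have $f(Y)\le f(\omega)+(1+\eps')\phi(u)h_+$. Since $\sigma_1=o(\Delta)$,
\[
\E[\bM^+\mid Y]\le(1+\eps')\sigma_1a_1+m+o(\Delta).
\]

Let $b=L^{2d+2}$ be the volume of a cell. The conditional variance of $M^+(G')$ is at most $bF_{G'}(Y)\le2b\Delta$. With (\ref{second}), the conditional standard deviation of $M^+$ is at most $(1+\eps')\sigma_0+o(\sigma)+\sqrt{2b\Delta}$. By (\ref{Rord}) and (\ref{Jb}), $a_0\sigma\lesssim\Delta$ and $ba_0^2\lesssim bu^2\Delta^\beta=o(\Delta)$. Bernstein's inequality and (\ref{budget}) now give
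\[
P(\bM^+>(1+\eps')\Delta\mid Y)\le e^{-(n-j)Q/n},\qquad Y\in\mathcal T_j .
\]
Summing over the first $j$ with $Y\in\mathcal T_j$, and adding $P(Y\notin\mathcal T_n)$, we obtain the bound $(n+2)e^{-(1-1/n)Q}$. This proves (\ref{tailplus}).

\smallskip
\emph{Step 4: the upper bound.} Estimate (\ref{tailplus}) holds for every admissible $\Delta$, with the same $\eps'$. It therefore holds simultaneously for all the values $2^j\Delta\le V$, $j\ge0$. By (\ref{Rord}) and Lemma \ref{cap}(a), $R(2^j\Delta)\ge\max(1,c2^{j\beta_0})R(\Delta)$. A dyadic summation gives
\[
\E\bigl(\bM^+-(1+\eps')\Delta\bigr)_+^2\lesssim\Delta^2e^{-(1-\eps')R(\Delta)} .
\]
Choose $\eps$ small in terms of $\eta$. Theorem \ref{comp} yields
\begin{equation}\label{hingeU}
\E\bigl(\bM-(1+\eta)\Delta\bigr)_+^2\le\Delta^2e^{-(1-\eta)R(\Delta)},
\end{equation}
and (\ref{goalU}) follows from Markov's inequality.

\smallskip
\emph{Step 5: a Gaussian lower bound.} Let $\Delta$ be admissible with $\Delta^2J(\Delta)=O(u^2\sigma^2)$, and let $A\subset W$ satisfy $|W\setminus A|=O(\Delta)$. We show that
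\begin{equation}\label{hingeL}
\E\bigl(\bM(A)-(1-\eta)\Delta\bigr)_+\ge\Delta\,e^{-(1+\eta)\Delta^2/(2\sigma^2)} .
\end{equation}
Put $\lambda=\Delta/\sigma^2$. Then $\lambda\lesssim u^2\Delta^{\beta-1}\to0$. Since $\sigma^2\lesssim V^2\rho\,e^{-u^2/2}$ and $J(\Delta)\ge\rho$, we have $\Delta/V\lesssim ue^{-u^2/4}$. By (\ref{Jb}),
\[
\lambda u\phi(u)V\rho\lesssim u(\Delta/\sigma)\sqrt\rho\lesssim u^2(\Delta/V)^{\beta_0/2}\to0 .
\]
So Lemma \ref{tilt} applies.

On its event, the variance $\varsigma^2=\Var(M^-(A)\mid Y)$ lies between $(1-\eps')\sigma_0^2$ and $(1+\eps')\sigma_0^2$. To check this, bound the sojourn in each cell between sojourns of $X_B^-$ above constant levels $u+o(1/u)$. The upper estimate follows from Lemma \ref{local}(a). For the lower one, use Lemma \ref{local}(b) on the cells inside $W$, together with
\[
\M(B\cap A)^2\ge\M(B)^2-2\M(B)\M(B\setminus A).
\]
By Lemma \ref{local}(a), the subtracted terms have total mean $O(|W\setminus A|pv)=o(\sigma_0^2)$. The squared means sum to $O(Vp^2)=o(\sigma_0^2)$.

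Apply (K4) with $b=1$ and $a=\lambda\varsigma$. If $a$ is below the threshold in (K4), use Chebyshev's inequality instead. In both cases,
\[
P\bigl(M^-(A)-F_A(Y)\ge\lambda\varsigma^2-O(\varsigma)\bigm|Y\bigr)\ge\tfrac12e^{-(1+\eps)\lambda^2\varsigma^2/2}.
\]
Combining this with Lemma \ref{tilt}, we get
\[
P(\bM^-(A)\ge(1-\eps')\Delta)\ge e^{-(1+\eps')\Delta^2/(2\sigma^2)}.
\]
For small $\eps$, Theorem \ref{comp} gives (\ref{hingeL}).

\smallskip
\emph{Step 6: the lower bound.} By passing to subsequences, we may treat two cases separately.

Suppose first that $\Delta^2/\sigma^2\le\ell^2$. By (\ref{Jb}), both (\ref{Rgauss}) and Step 5 apply. Let $U=(\bM-(1-\eta)\Delta)_+$. Bound $\E U$ by (\ref{hingeL}) with $A=W$, and $\E U^2$ by (\ref{hingeU}) at $(1-\eta)\Delta/(1+\eta)$. Then $P(U>0)\ge(\E U)^2/\E U^2$ gives (\ref{goalL}).

Suppose now that $\Delta^2/\sigma^2>\ell^2$, so that $\log V=o(R(\Delta))$. Choose $m$ attaining $R(\Delta)$ up to an additive error $1$. Choose $D\subset W$ with $|D|=m$ and $\capa D\le(1+\eta)I(m)$, taking $D=\emptyset$ if $m=0$. By Markov's inequality, the symmetric set of paths with $|\{s\in D;\ |\omega(s)|\ge\eta u\}|\le\eta m$ has probability at least $1/2$. Shift it by $(1+\eta)u\,h_D$. By (K1),
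\[
P(\bM(D)\ge(1-2\eta)m)\ge\tfrac12e^{-(1+\eta)^3u^2I(m)/2}.
\]
Let $A=W\setminus D$ and $\Delta_1=\Delta-m$. If $\Delta_1\le\eta\Delta$, use $P(\bM(A)\ge-\eta\Delta)\ge1/2$, which follows from (\ref{var}). Otherwise $\Delta_1\asymp\Delta$ and $\Delta_1^2/\sigma^2\lesssim R(\Delta)\lesssim u^2/J(\Delta_1)$. Then Step 5 and $\bM(A)\le V$ give
\[
P(\bM(A)\ge(1-\eta)\Delta_1)\ge V^{-1}e^{-(1+\eta)\Delta_1^2/(2\sigma^2)} .
\]
In either case, (K3) allows us to multiply the bounds for $D$ and for $A$. This proves (\ref{goalL}).
\end{proof}

The definitions and (\ref{macro}) give $\sigma^2\lesssim\E M+u^2\rho\,(\E M)^2$. So, for $\max(T^\delta,\delta\,\E M)\le\Delta\le V/2$, (\ref{Jb}) implies
\begin{equation}\label{deep}
\frac{u^2\sigma^2}{\Delta^2J(\Delta)}\lesssim u^2\Delta^{\beta-1}+u^4p^{\beta_0}\to0 .
\end{equation}
Whenever the left side tends to $0$, nearly optimal values of $m$ satisfy $m\sim\Delta$. Lemma \ref{cap}(d) then gives $R(\Delta)\sim u^2I(\Delta)/2$. By Lemma \ref{cap}(a), $\Delta^2J(\Delta)$ is continuous and grows at least like $\Delta^{2-\beta}$. Together with (\ref{Rgauss}), these facts prove the following result.

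\begin{corollary}\label{zone}
Assume \textbf{Conditions 1--3}, and $\E M\ge T^\delta$ for some $\delta>0$. Define $\Delta_*$ by $\Delta_*^2J(\Delta_*)=u^2\sigma^2$. Then $\sigma=o(\Delta_*)$ and $\Delta_*=o(\E M)$. There is $c>0$ such that, for $\Delta/\sigma\to\infty$ and $\Delta\le V/2$,
\[
-\log P(M-\E M\ge\Delta)\sim
\begin{cases}
\Delta^2/(2\sigma^2),&\Delta\le c\Delta_*,\\
u^2I(\Delta)/2,&\Delta/\Delta_*\to\infty .
\end{cases}
\]
In the second case the right side is $o(\Delta^2/\sigma^2)$.
\end{corollary}

\begin{remark}
The transition in the variational problem is discontinuous. Let $\Delta\asymp\Delta_*$. Any $m>0$ that does better than $m=0$ satisfies $u^2I(m)\le2m\Delta/\sigma^2$, and Lemma \ref{cap} then forces $m\gtrsim\Delta_*$. The same structure appears in \cite{BCK}.
\end{remark}

\section{Condensation of the excursion set}\label{secdrop}

A typical high excursion set is sparse, so its large subsets have small energy.

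\begin{lemma}\label{sparse}
Fix $\eps,\delta>0$, and let $T^\delta\le m\le V$. There is $c>0$ such that, on an event of probability tending to $1$, every Borel set $A\subset\{s\in W;\ Z(s)>\eps u\}$ of volume $m$ satisfies $\En(\one_A)\le e^{-cu^2}m^2J(m)$.
\end{lemma}

\begin{proof}
Let $\Sigma=\{s\in W;\ Z(s)>\eps u\}$. Take $l=T^{c_4}$, with $c_4>0$ so small that $l\le T^\gamma\wedge T$ and $l^{d+1}\le(mJ(m))^{1/2}$. Take $q=e^{-c_5u^2}$, with $c_5>0$ so small that $q\ge2\bPhi(\eps u-1)$ and $q\ge l^{-\beta_0/4}$. This is possible by (\ref{Jb}) and Condition 3.

Let $\chi$ be nondecreasing and $1$-Lipschitz, with $\one_{z>\eps u}\le\chi(z)\le\one_{z>\eps u-1}$. For fixed $s$, the variable $\mathsf A_l[\chi(Z)](s)$ has mean at most $q/2$. By (\ref{AB}), its Cameron--Martin Lipschitz constant is $O(l^{-\beta_0/2})$. Hence (K1) gives
\[
P(\mathsf A_l\one_\Sigma(s)>q)\le\exp(-c\,l^{\beta_0/2}),
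\]
and likewise for $\mathsf B_l$. So, with probability tending to $1$, both $\mathsf A_l\one_\Sigma$ and $\mathsf B_l\one_\Sigma$ are at most $q$ outside a subset of $W^*$ of volume at most $1$.

By (\ref{scale}), $r\lesssim\mathsf A_lr+\mathsf B_lr+\one_{|s|\le2l}$. On the event just described, Lemma \ref{cap}(b) therefore gives
\[
\En(\one_A)\lesssim\int(\mathsf A_l\one_A+\mathsf B_l\one_A)(r*\one_A)+l^{d+1}m\lesssim q^{\beta_0/2}m^2J(m)+l^{d+1}m .
\]
The last term is at most $T^{-c}m^2J(m)$, and Condition 3 completes the proof.
\end{proof}

\begin{theorem}\label{drop}
Assume \textbf{Conditions 1--3}, and $\max(T^\delta,\delta\,\E M)\le\Delta\le V/2$ for some $\delta\in(0,1)$. Fix $\eta>0$. Conditionally on $M-\E M\ge\Delta$, with probability tending to $1$, the excursion set $\{s\in W;\ Z(s)>u\}$ contains a set $D$ with
\[
|D|\ge(1-\eta)\Delta,\qquad\capa D\le(1+\eta)I(\Delta).
\]
Without the conditioning, with probability tending to $1$, every subset of the excursion set with volume at least $\Delta/2$ has capacity at least $e^{cu^2}I(\Delta)$.
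\end{theorem}

\begin{proof}
The last statement follows from Lemmas \ref{sparse} and \ref{cap}. For the first, let $\mathcal S$ be the set of paths $\omega$ on $W$ that belong to the event of Lemma \ref{sparse} with $m=\eps\Delta$, and satisfy
\[
|\{\omega>u-\eps/u\}|\le\E M+3\eps\Delta/\delta .
\]
By (\ref{deep}), $\sigma=o(\Delta)$. So (\ref{var}), applied at the level $u-\eps/u$, gives $P(Z\in\mathcal S)\to1$.

Let $a^2=(1+\eps)u^2I(\Delta)$. By Theorem \ref{upper} and (\ref{deep}), $e^{-a^2/2}=o(P(\bM\ge\Delta))$. By (K1), with conditional probability tending to $1$ we can write $Z=\omega+h$, where $\omega\in\mathcal S$ and $\|h\|_H\le a$.

Split the excursion set according to the value of $h$. The part where $h\le\eps/u$ has volume at most $\E M+3\eps\Delta/\delta$. On the part where $\eps/u<h\le(1-\eps)u$, we have $\omega>\eps u$. If this part contained a set of volume $\eps\Delta$, then averaging $h$ over that set would give
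\[
\eps^2/u^2\le a^2e^{-cu^2}J(\eps\Delta)=O(u^2e^{-cu^2}),
\]
which is false for large $T$. The remaining part $D=\{Z>u,\ h>(1-\eps)u\}$ therefore has volume at least $(1-4\eps/\delta)\Delta$. Integrating $h$ against $\mu_D$ gives $\capa D\le(1+\eps)(1-\eps)^{-2}I(\Delta)$. It remains to take $\eps$ small.
\end{proof}

\section{Lower tail of the first Minkowski functional with moving level}\label{seclow}

Put
\[
N=\E M/v,\qquad\kappa_T=Nu^2\rho\asymp\sigma_1^2/\sigma_0^2 .
\]
The quantity $N$ plays the role of the mean number of clusters. For deviations of the order of the mean we need one more assumption.

\medskip
\noindent\textbf{Condition 4.} For all $z,\tau>0$, the ratio $C(T^\gamma z,T\tau)/\rho$ has a limit $k(z,\tau)$.
\medskip

By (\ref{scale}), this convergence also holds in $L^1_{\rm loc}(\R^{d+1})$, and $k$ is bounded away from $0$ on bounded sets. Let $\langle\cdot,\cdot\rangle$ be the inner product for the uniform probability measure on $K\times[0,1]$. Let $\mathsf k$ be the integral operator with kernel $k(\|x-x'\|,|t-t'|)$ for that measure. It is positive semidefinite. For $a\ge0$ define
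\[
\mathcal G(a)=\inf_{\varphi\text{ continuous}}\Bigl\{\tfrac12\langle\varphi,\mathsf k\varphi\rangle+a\langle1,e^{-\mathsf k\varphi}\rangle\Bigr\}.
\]

\begin{lemma}\label{PB}
The Poisson--Boltzmann equation $g=a\,\mathsf ke^{-g}$ has a continuous solution $g\ge0$, and $\mathcal G(a)=a\langle e^{-g},1+g/2\rangle$. The function $\mathcal G$ is concave and differentiable, with $\mathcal G'(0+)=1$ and $\mathcal G'(\infty)=0$.
\end{lemma}

\begin{proof}
The map $g\mapsto a\,\mathsf ke^{-g}$ is continuous on the cone of nonnegative continuous functions. Its range is relatively compact, since $k$ is locally integrable. Schauder's theorem gives a fixed point. Then $\varphi_a=ae^{-g}$ is a critical point of the convex functional above, which gives the value of $\mathcal G(a)$.

Concavity is clear. For $a,a'>0$ and any $\varphi$,
\begin{gather*}
a'e^{-\mathsf k\varphi}\ge\varphi_a\bigl(1+\log(a'/\varphi_a)-\mathsf k\varphi\bigr),\\
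\tfrac12\langle\varphi,\mathsf k\varphi\rangle-\langle\varphi_a,\mathsf k\varphi\rangle\ge-\tfrac12\langle\varphi_a,\mathsf k\varphi_a\rangle .
\end{gather*}
These inequalities, and the trial function $\varphi_a$, give
\[
a\langle1,e^{-g}\rangle\log(a'/a)\le\mathcal G(a')-\mathcal G(a)\le(a'-a)\langle1,e^{-g}\rangle .
\]
So $\mathcal G'(a)=\langle1,e^{-g}\rangle$, which tends to $1$ as $a\to0$. Constant trial functions give $\mathcal G(a)=O(\log^2a)$ as $a\to\infty$.
\end{proof}

\begin{theorem}\label{lower}
Assume \textbf{Conditions 1--3} and $N\to\infty$.

\noindent\textup{(i)} If $\Delta/\sigma\to\infty$ and $\Delta=o(\E M)$, then
\[
-\log P(M\le\E M-\Delta)\sim\Delta^2/(2\sigma^2).
\]
\textup{(ii)} Assume also \textbf{Condition 4} and $\kappa_T\to\kappa\in[0,\infty]$. For $0<y<1$,
\[
-\log P(M\le y\,\E M)\sim n_T\sup_{\zeta\ge0}\{\Lambda(\zeta)-\zeta y\},
\]
where
\[
(n_T,\Lambda)=
\begin{cases}
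(N,\ \psi),&\kappa=0,\\
(N,\ \kappa^{-1}\mathcal G(\kappa\psi)),&0<\kappa<\infty,\\
((u^2\rho)^{-1},\ \mathcal G),&\kappa=\infty .
\end{cases}
\]
\end{theorem}

\begin{proof}
(i) Fix $\zeta>0$ and put $\lambda=\zeta\Delta/\sigma^2$. Then $\lambda\sigma\to\infty$. Since $\Delta=o(Vp)$, we also have $\lambda v\to0$ and $\lambda u\phi(u)V\rho\to0$. By (K5), it suffices to show that $\log\E e^{-\lambda\bM}\sim\lambda^2\sigma^2/2$.

For the upper bound, Theorem \ref{comp} and $\pi_T\to1$ allow us to work with $M^+(W_\xi)$. Replace $Y$ by $\widetilde Y=Y\wedge\ell^{-2}$. This gives a smaller sojourn $\widetilde M$. The means differ by at most $Ve^{-c\ell^6}=o(1/\lambda)$. From $e^{-z}\le1-z+z^2/2$ for $z\ge0$, and from (\ref{second}),
\[
\log\E[e^{-\lambda\widetilde M}\mid Y]\le-\lambda F_{W_\xi}(\widetilde Y)+\tfrac12\lambda^2\bigl((1+\eps')\sigma_0^2+o(\sigma^2)\bigr).
\]
Shifting $Y$ by $h$ increases $F_{W_\xi}(\widetilde Y)$ by at most $(1+o(1))\phi(u)\int_Wh_+\le(1+\eps')\sigma_1\|h\|_H$. Now (K1) gives $\log\E e^{-\lambda\bM}\le(1+\eps')\lambda^2\sigma^2/2$.

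For the lower bound, use $M^-(W)$ and the event of Lemma \ref{tilt} with parameter $-\lambda$. On this event, $z_B=\E[1-e^{-\lambda M^-(B\cap W)}\mid Y]\le2\lambda p\to0$ for each cell $B$. From $\log(1-z_B)\ge-z_B-z_B^2$ and Lemma \ref{local}(b),
\[
\log\E[e^{-\lambda M^-(W)}\mid Y]\ge-\lambda F_W(Y)+\tfrac12(1-\eps')\lambda^2\sigma_0^2-O(\lambda^2Vp^2).
\]
The event has probability at least $\frac12e^{-\lambda^2\sigma_1^2/2}$. On it, $F_W(Y)\le\E M-(1-\eps')\lambda\sigma_1^2+4\sigma_1$. By Theorem \ref{comp}, $\log\E e^{-\lambda\bM}\ge(1-\eps')\lambda^2\sigma^2/2$.

\smallskip
(ii) We have $\psi'(\zeta)=\E e^{-\zeta S}$. With Lemma \ref{PB}, this shows that $\Lambda$ is differentiable, with $\Lambda'(0+)=1$ and $\Lambda'(\infty)=0$. Fix $\zeta>0$, on which $\eps'$ may now depend, and put $\lambda=\zeta n_T/\E M$. Define
\[
(n,a)=(\psi(\zeta)n_T,\ \kappa\psi(\zeta))\ \text{ if }\kappa<\infty,\qquad(n,a)=(\zeta n_T,\ \zeta)\ \text{ if }\kappa=\infty .
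\]
In all cases $n\to\infty$, $n/V\to0$ and $nu^2\rho\to a$. Let $g$ be given by Lemma \ref{PB}, and extend it continuously by its equation. Put $q=e^{-g}$. We regard $g$ and $q$ as functions on $W^*$ by rescaling, and write $g_B$, $q_B$ for their values at the centre of a cell. By (K5), it suffices to prove that
\begin{equation}\label{lap}
-\log\E e^{-\lambda M}\sim n\,\langle q,1+g/2\rangle .
\end{equation}

Lemma \ref{local}(c) applies to cells of both kinds. Indeed, either $u^2\ge\sqrt\ell$, or else $\kappa=\infty$ and $\lambda\le T^{-c}$. At the level $w=u+(z+o(1))/u$, uniformly for bounded $z$, it gives
\begin{equation}\label{cell}
\Bigl|\frac{V}{n|B|}\,e^{z}\,\E\bigl[1-e^{-\lambda\M(B)}\bigr]-1\Bigr|\le\eps' .
\end{equation}

\emph{Upper bound for the Laplace transform.} Keep only the cells of $Z^+$ contained in $W$, which decreases $M$, and apply Theorem \ref{comp}. Let $z_B=u\sup_B(-Y)_+$ and $z_*=1+\max g$. For all $z\ge0$,
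\[
e^{-z}\one_{z\le z_*}\ge q_B(1+g_B-z).
\]
Conditional independence and (\ref{cell}) therefore give
\[
\E e^{-\lambda M}\le e^{-(1-\eps')n\langle q,1+g\rangle}\,\E e^{\Xi(Y)},\qquad\Xi(Y)=n\sum_B\frac{|B|}{V}q_Bz_B .
\]
We bound $\Xi$ as a Gaussian supremum, a device used in \cite{Sz15}. By (\ref{supY}), $\E\Xi(Y)=o(n)$. By (\ref{Gpm}) and $r\ge0$, the square of its Lipschitz constant is at most
\[
(1+3\eps)\,n^2u^2\sup_{s_B\in B}\En\Bigl(\sum_B\frac{|B|}Vq_B\,\delta_{s_B}\Bigr).
\]
This supremum is $\rho(\langle q,\mathsf kq\rangle+o(1))$. To see this, move two points within their cells. If their spatial and temporal distances both exceed $L^3$, Condition 2(i) shows that $r$ changes by a factor $1+o(1)$. For the other pairs it changes by at most a fixed power of $L$. By (\ref{scale}), those pairs contribute $O(T^{-c}V^2\rho)$ to $\En(\one_W)$. The claim now follows from Condition 4.

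Since $a\langle q,\mathsf kq\rangle=\langle q,g\rangle$, (K1) gives $\log\E e^{\Xi(Y)}\le n(\frac12\langle q,g\rangle+\eps')$. This proves one half of (\ref{lap}).

\emph{Lower bound for the Laplace transform.} Use $Z^-$, and let
\[
h=-(nu/V)\,\Gamma^-*(q\one_W).
\]
By (\ref{Gpm}) and Condition 4, $\|h\|_H^2\le n(\langle q,g\rangle+o(1))$ and $\sup_{W^*}|uh+g|\le\eps'$. By (K1) and (\ref{supY}), the event $\sup_{W^*}|Y-h|\le\ell^{-2}$ has probability at least $\frac12e^{-\|h\|_H^2/2}$. On this event, (\ref{cell}) gives
\[
\E[e^{-\lambda M^-(W)}\mid Y]\ge\prod_{B\cap W\ne\emptyset}\bigl(1-(1+\eps')nq_B/V\bigr)\ge e^{-(1+\eps')n\langle q,1\rangle}.
\]
Theorem \ref{comp} gives the other half of (\ref{lap}).
\end{proof}

\begin{remark}
Part (ii) reflects a competition between suppressing clusters one at a time and lowering the field across the window. For the event $\{M=0\}$, this competition is the subject of \cite{BDZ,FFM,LS}. If $u^2=o(\log T)$, as in \cite{LRM}, then $\kappa=\infty$ and $\sigma\sim\sigma_1$.
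\end{remark}

\section{Examples}\label{secex}

\subsection{Separable covariance functions}

Let $C(z,\tau)=(1+z^{\alpha_1})^{-b/\alpha_1}(1+\tau^{\alpha_2})^{-b'/\alpha_2}$, with $0<b<d$ and $0<b'<1$. Conditions 1, 2 and 4 hold, with $k=z^{-b}\tau^{-b'}$. For $|K|\le m\le V$, Lemma \ref{cap}(c) gives $I(m)\asymp m^{b/d}\tau_m^{\,b'-b/d}$. Here $\tau_m=\max(1,mT^{-\gamma d})$ if $b'\ge b/d$, and $\tau_m=\min(m,T)$ otherwise.

\subsection{Nonseparable covariance functions}

Consider the member of the Gneiting class \cite{Gneiting} given by
\[
C(z,\tau)=\Theta^{-d}\bigl(1+(z/\Theta)^{\alpha_1}\bigr)^{-b/\alpha_1},\qquad\Theta=(1+\tau^{\alpha_2})^{a/\alpha_2},
\]
with $0<a\le\alpha_2/2$. This is Example 2 of \cite{LRM} in different parameters. Assume $0<b<d$ and $ad<1$. With $y=z^{\alpha_1}/(\Theta^{\alpha_1}+z^{\alpha_1})$,
\[
-z\,\partial_z\log C=by,\qquad-\tau\,\partial_\tau\log C=\frac{a\tau^{\alpha_2}}{1+\tau^{\alpha_2}}\,(d-by).
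\]
The sum of these quantities is bounded away from $0$ for $\max(z,\tau)\ge1$, so Condition 2 holds. Conditions 1 and 4 follow directly from the formula, for every $\gamma>0$.

Let $\gamma\ge a$. For $\tau\ge1$ we have $1/C\asymp\tau^{a(d-b)}\max(z,\tau^a)^b$. Hence, for $|K|\le m\le V$,
\[
I(m)\asymp m^{b/d}\,\tau_m^{\,a(d-b)-b/d},\qquad
\tau_m=
\begin{cases}
\max(1,mT^{-\gamma d}),&b\le ad^2/(1+ad),\\
\min(m^{1/(1+ad)},T),&b>ad^2/(1+ad).
\end{cases}
\]
Cylinders of duration of order $\tau_m$ attain $I(m)$ up to a constant factor. In the first case they have bounded duration until they fill the spatial domain. In the second they have radius of order $\tau_m^a$ until they fill the time interval. We do not identify the exact minimizers.

Finally, take $b=ad^2/(1+ad)$ and put $\iota=b/d$, so that $I(m)\asymp m^\iota$ and $\rho\asymp V^{-\iota}$. For $u^2\sim2\vartheta\log V$ with $0<\vartheta<1$, Corollary \ref{zone} and Theorem \ref{lower} give
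\begin{align*}
-\log P(M\ge2\,\E M)&=V^{\iota(1-\vartheta)+o(1)},\\
-\log P(M\le\tfrac12\E M)&=V^{\min(\iota,\,1-\vartheta)+o(1)} .
\end{align*}
Thus the two tails have different polynomial speeds at every such level.

\end{document}
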